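# The Cost of Avoiding Composition in Reductions for Private Fair Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The reductions approach to private fair optimization minimizes a convex function of $K$ group losses, under a convex constraint, by repeatedly calling a differentially private linear optimizer. The privacy losses of the calls are then composed. We ask whether this cost is necessary when only one decision is released.

It is not. We turn any $\epsilon_0$-differentially private linear optimizer into a solver whose privacy parameter is $9\epsilon_0$ plus a term that decays as $1/n$. The expected losses of its output are optimal and feasible to within $\alpha$ plus the optimizer's tolerance.

The reduction makes $(K/\alpha)^{O(K)}$ calls in expectation, and exponentially many are necessary. Every reduction that makes $Q$ calls multiplies the privacy parameter by $\Omega(K\log(1/\alpha)/\log(KQ/\alpha))$. Thus making more calls can improve privacy. If the optimizer is only $(\epsilon_0,\delta_0)$-private and its tolerance is comparable to $\alpha$, a factor $\Omega(\sqrt K/\log(K/\delta_0))$ is lost however many calls are made.

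## 1 Introduction

A fair model can be trained by reweighting the groups in a dataset and retraining with an existing optimizer. Alabi (2019) abstracts the private version of this method. The task is *constrained group-objective optimization* (CGOO), and the subroutine is a linear optimizer whose answers on neighboring datasets have bounded divergence. That work, like Jagielski et al. (2019), proves privacy by composition, so every call costs privacy.

Composition would allow every answer to be published, while a curator may need to publish only one. When the goal is to select the best answer, Liu and Talwar (2019) show that a constant multiple of one call's privacy loss suffices. Fairness constraints require more than selection, because every individual answer may be infeasible. The output must be drawn so that $K$ expected losses balance at once. *Must a reduction pay for composition to achieve this balance?*

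**Notation Setup and Example Usage.** Let $\mathcal C$ be a set of decisions and $D$ a dataset of $n$ records. A decision $c$ has a loss vector $\ell(c,D)\in[0,1]^K$, with $K\ge2$. For example, it may list a classifier's error and its false positive rate in each group.

Norms are Euclidean unless indicated. We write $R=\sqrt K$ and let $W$ be the unit ball of $\mathbb R^K$. We assume $\|\ell(c,D)-\ell(c,D')\|\le\Delta$ for datasets that differ in one record. For averages of per-record losses, $\Delta=R/n$.

The objective $f$ and constraint $g$ are convex and 1-Lipschitz on $[0,1]^K$. Let $\mathrm{OPT}$ be the minimum of $f(x)$ subject to $g(x)\le0$, over the closed convex hull of $\ell(\mathcal C,D)$. Accuracy statements assume that this problem is feasible. Privacy statements do not.

**Definitions.**

**Definition 1.1 (CGOO error).** A random decision $\hat c$ has *error at most $\alpha$* if $\bar x=\mathbb E\,\ell(\hat c,D)$ satisfies $f(\bar x)\le\mathrm{OPT}+\alpha$ and $g(\bar x)\le\alpha$.

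The expectation is over all coins. We release one draw from a good distribution, which is weaker than releasing the distribution. Proposition 6.3 shows that this distinction is necessary.

**Definition 1.2 (LOPT).** An *oracle* answers a query $w\in W$ with a fresh draw from a distribution $O_D(w)$ on $\mathcal C$. It is $(\epsilon_0,\delta_0)$*-private* if $D\mapsto O_D(w)$ is $(\epsilon_0,\delta_0)$-differentially private for every $w$. An answer $c$ is *$\tau$-optimal* if
$$\langle w,\ell(c,D)\rangle\le\inf_{c'\in\mathcal C}\langle w,\ell(c',D)\rangle+\tau\|w\|.$$
The oracle is *$\tau$-accurate* if its answers are always $\tau$-optimal.

**Definition 1.3 (Reduction).** A reduction knows $f$, $g$, $D$ and the numerical parameters. It learns about $\mathcal C$ and $\ell$ only by adaptively querying $O_D$, and it sees each answer together with its loss vector. It outputs one of the answers, and nothing else is released.

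1. It is a *$(\tau,\alpha,Q)$-reduction* if, with every $\tau$-accurate oracle, it has error at most $\alpha$ and makes at most $Q$ calls in expectation.
2. It *converts $(\epsilon_0,\delta_0)$ to $(\epsilon,\delta)$* if it is $(\epsilon,\delta)$-differentially private with every $(\epsilon_0,\delta_0)$-private oracle.
3. It does so *under promise* if this is required only for oracles that are also $\tau$-accurate.

As in Alabi (2019), all calls use the same oracle and the same dataset.

### 1.1 Summary of Results

1. **Algorithm:** A black-box reduction can pay the privacy cost of only nine calls.
2. **Calls Versus Privacy:** Any reduction that loses only a constant factor needs exponentially many calls.
3. **Role of the Divergence:** A loss polynomial in $K$ can be avoided for purely private oracles, but not for approximately private ones.

**Theorem (Informal) 1.4.** There is a $(\tau,\tau+\alpha,(K/\alpha)^{O(K)})$-reduction that converts $(\epsilon_0,0)$ to $(\epsilon,0)$, with $\epsilon=9\epsilon_0+\tilde O(K\Delta/\alpha)$.

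This is Theorem 5.1. Neither bound depends on the size or dimension of $\mathcal C$. For a fixed number of groups, the number of calls is polynomial in $1/\alpha$.

**Theorem (Informal) 1.5.** Even for exact oracles and $\Delta=0$, a reduction with $Q$ calls that converts $(\epsilon_0,0)$ to $(\epsilon,0)$ has
$$\frac{\epsilon}{\epsilon_0}=\Omega\!\left(\frac{K\log(1/\alpha)}{\log(KQ/\alpha)}\right).$$

This is Theorem 6.1. For large $K$ and $\alpha\le1/K$, a constant ratio $\epsilon/\epsilon_0$ therefore takes exactly $(1/\alpha)^{\Theta(K)}$ calls.

Theorem 6.2 gives further lower bounds, which hold under promise and cover approximate privacy. The table collects the optimal ratios for $\tau=\alpha/2$, small $\alpha$, and negligible $\Delta$. Here $\tilde\Theta$ hides logarithms of $K,1/\alpha,1/\epsilon_0,1/\delta_0,1/\delta$. The last two rows assume $\epsilon\le1$ and small $\delta$.

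| Oracle | Output | Calls | Optimal $\epsilon/\epsilon_0$ |
|---|---|---|---|
| pure | pure | $(K/\alpha)^{O(K)}$ | $O(1)$ |
| pure | pure | $\mathrm{poly}(K/\alpha)$ | $\tilde\Theta(K)$ |
| pure | approximate | $\mathrm{poly}(K/\alpha)$ | $\tilde\Theta(\sqrt K)$ |
| approximate | approximate | unrestricted | $\tilde\Theta(\sqrt K)$ |

The upper bounds in the last three rows are standard (Proposition 5.4). We do not determine the optimal ratio for intermediate $Q$, such as $Q=2^{\sqrt K}$.

### 1.2 Techniques

All of our queries are uniformly random, so the answers are independent draws from one private distribution. We reweight that distribution by rejection sampling. A random dual vector is tested against fresh answers, and a vector that passes twice is used to accept or reject one more answer. The probability of passing twice and accepting is proportional to a derivative of the probability of passing once. Integration by parts then balances all $K$ losses together. The output density has only a constant number of data-dependent factors, which gives privacy.

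For the lower bounds, the oracle records information about the query in the name of its answer. It returns the good decision only when the query approximates a hidden vector of dimension $\Omega(K)$. Releasing that decision therefore reveals the vector.

### 1.3 Applications

**Case Study: Sample Complexity.** Suppose losses are averages and a private optimizer needs $H/(\epsilon_0\tau)$ records. For the exponential mechanism on $N$ decisions, $H=O(\sqrt K\log N)$. Theorem 5.1 solves CGOO with pure privacy from
$$n=O\!\left(\frac{H+K^{3/2}\log(K/\alpha)}{\epsilon\alpha}\right)$$
records, so the overhead is additive. By Theorem 6.2, a black-box reduction with polynomially many calls needs $\tilde\Omega(\sqrt K\,H/(\epsilon\alpha))$ records, however it trades $\epsilon_0$ against $\tau$.

**Case Study: Equalized Odds.** Let $\ell$ list a classifier's error and its false and true positive rates in each group. Suppose each group–label cell holds at least $qn$ records. Flooring the denominators at $qn$ gives $\Delta\le3/(qn)$ on all datasets. Let $f$ be the error and $g$ half the largest gap between corresponding rates. For $N$ classifiers that include a constant one, Theorem 5.1 with the exponential mechanism needs $O((\log N+K\log(K/\alpha))/(q\epsilon\alpha))$ records. The bounds of Jagielski et al. (2019) and Alabi (2019) grow at least as $\alpha^{-2}$, although their reductions release the whole randomized classifier.

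## 2 Related Work

**Reductions for Fair Optimization:** Agarwal et al. (2018) and Alabi, Immorlica and Kalai (2018) give non-private reductions to linear optimization. Narasimhan et al. (2022) use the ellipsoid method. The private reductions of Jagielski et al. (2019) and Alabi (2019) use advanced composition. The lower bounds of Alabi (2019) apply to all algorithms, so they do not isolate the cost of using a reduction.

**Selection from Private Candidates:** Liu and Talwar (2019) show that the best of a geometric number of $\epsilon_0$-private runs is $3\epsilon_0$-private. Papernot and Steinke (2022) and Cohen et al. (2023) refine this. We use the random stopping method of Liu and Talwar. Our new ingredient is Lemma 4.1, which extends it from maximizing a score to satisfying convex constraints on a mean.

The closest lower bound is due to Talwar (2024): boosting a private algorithm to failure probability $\gamma$ with $Q$ calls costs a factor $\Omega(\log(1/\gamma)/\log Q)$. We borrow the idea that $O(\log Q/\epsilon_0)$ records can make an answer too rare to observe. Our factor comes from the dimension and appears at constant error. We also use packing (Hardt and Talwar, 2010) and fingerprinting (Bun, Ullman and Vadhan, 2014).

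**Other Oracle Models:** Neel, Roth and Wu (2019) distinguish privacy that survives oracle failures from privacy that does not. Linder et al. (2025) privatize non-private black boxes. Menart and Nikolov (2025) lower-bound the cost of optimizing with private gradient oracles. Asi et al. (2026) prove lower bounds for selection from noisy aggregates when privacy is accounted by composition. Our lower bounds concern the actual privacy of the output.

## 3 Preliminaries and Notation

An algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$. We use group privacy, composition and the Laplace mechanism in their standard forms (Dwork and Roth, 2014). We write $a_\pm=\max(\pm a,0)$.

Shift $f$ so that its minimum on the cube is $0$. Then $0\le\mathrm{OPT}\le R$. For a *level* $t$, $u\in W$ and $x\in[0,1]^K$, define
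$$F_t(x)=\max\{f(x)-t,\ g(x),\ 0\},\qquad A_t(u,x)=\min_{y\in[0,1]^K}\{F_t(y)+\langle u,x-y\rangle\}.$$

**Lemma 3.1.**

(a) $A_t$ is concave and $R$-Lipschitz in $u$, affine and 1-Lipschitz in $x$, and at least $-R$.

(b) $\max_{u\in W}A_t(u,x)=F_t(x)$.

(c) If $t\ge\mathrm{OPT}$ and $c$ is $\tau$-optimal for $w$, then $A_t(w,\ell(c,D))\le\tau$.

*Proof.* Part (a) follows from the definition. For (b), taking $y=x$ gives $A_t(u,x)\le F_t(x)$. Equality holds when $u$ is a subgradient of $F_t$ at $x$, and a subgradient of norm at most 1 exists. For (c), take $y$ to be an optimal loss vector. Then $F_t(y)=0$ and $\langle w,\ell(c,D)-y\rangle\le\tau$. ∎

## 4 Constrained Group-Objective Optimization via Random Dual Vectors

Fix a scale $s\in(0,1]$. For $a\ge-2R$, define
$$r(a)=\begin{cases}s-a,&a\le0,\\ se^{-a/s},&a\ge0,\end{cases}\qquad \psi=\Big(\frac r{3R}\Big)^{2K},\qquad \chi=\Big(\frac r{3R}\Big)^{2K-1}|r'|.$$
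The function $r$ is continuously differentiable and decreasing, with $r/|r'|=s+a_-\le3R$. Hence
$$\psi'=-\frac{2K}{3R}\chi,\qquad \psi=\frac{s+a_-}{3R}\chi,\qquad 0<\psi\le\chi\le1.\tag{1}$$
Both $\log\psi$ and $\log\chi$ are $(2K/s)$-Lipschitz, and $\chi(a)\le e^{-2Ka/s}$ for $a\ge0$.

The next lemma is a relative of the identity for conjugate priors of Diaconis and Ylvisaker (1979), which uses exponential weights. Our weights grow only polynomially for negative $a$, which limits the number of calls.

**Lemma 4.1.** Let $P$ be a distribution on $\mathcal C$, and let $a:W\times\mathcal C\to[-2R,\infty)$ be bounded and concave in its first argument. For $\rho\in(0,1)$, put
$$Z(u)=\mathbb E_{c\sim P}\,\psi(a(u,c)),\qquad S(u)=\frac{\rho}{\rho+Z(u)}.$$
Suppose $Z\ge\rho$ on $W$. If $(u,c)$ has law proportional to $S(u)^2\chi(a(u,c))\,du\,P(dc)$, then for every $v\in W$,
$$\mathbb E\,a(v,c)\le s+\frac{s}{2K}\Big(1+\log\frac1\rho\Big).$$

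*Proof.* Write $a$ for $a(u,c)$. For $0\le\eta<1$, let
$$G(\eta)=\int_W\frac{\rho\,du}{\rho+\mathbb E_P\,\psi\big((1-\eta)a+\eta\,a(v,c)\big)}.$$
By concavity, and since $\psi$ decreases, the integrand is at most $S((1-\eta)u+\eta v)$. Because $(1-\eta)W+\eta v\subseteq W$, a change of variables gives $G(\eta)\le(1-\eta)^{-K}G(0)$. Therefore $G'(0)\le KG(0)$.

Boundedness lets us differentiate under the integral. By (1),
$$G'(0)=\frac{2K}{3R\rho}\int_WS^2\,\mathbb E_P\big[\chi(a)\,(a(v,c)-a)\big]\,du.$$
Also $S=S^2(\rho+Z)/\rho\le2S^2Z/\rho$, so
$$KG(0)\le\frac{2K}{3R\rho}\int_WS^2\,\mathbb E_P\big[\chi(a)\,(s+a_-)\big]\,du.$$
After normalizing, we obtain $\mathbb E\,a(v,c)\le\mathbb E[a+s+a_-]=s+\mathbb E\,a_+$.

Finally, $\mathbb E_P\,\chi(a)\ge Z(u)\ge\rho$. Thus $\Pr[a>y\mid u]\le\min\{1,e^{-2Ky/s}/\rho\}$ for $y\ge0$. Integrating over $y$ gives $\mathbb E\,a_+\le\frac s{2K}(1+\log\frac1\rho)$. ∎

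## 5 Algorithms for Private Constrained Group-Objective Optimization

### 5.1 A Reduction without Composition over Calls

**Theorem 5.1.** Let $\tau\in[0,1]$ and $\alpha\in(0,1]$. Run Algorithm 1 with $s=\alpha/(C\log(K/\alpha))$, where $C$ is a sufficiently large absolute constant.

1. With any oracle, it makes $(K/\alpha)^{O(K)}$ calls in expectation.
2. With any $(\epsilon_0,0)$-private oracle, it is $(9\epsilon_0+18K\Delta/s,\,0)$-differentially private.
3. If, for every query, the answer on $D$ is $\tau$-optimal with probability at least $1/2$, then its error on $D$ is at most $\tau+\alpha$.

Let $P_D$ be the law of the answer to a uniformly random query in $W$. Put
$$b=(s/10R)^K,\qquad\rho=b^8,\qquad\mathcal T=\{0,s,2s,\dots\}\cap[0,R],$$
and let $a_t(u,c)=A_t(u,\ell(c,D))-\tau\ge-2R$. Write $Z_t$ and $S_t$ for the functions of Lemma 4.1 with $P=P_D$ and $a=a_t$.

> **Algorithm 1.**
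>
> **Subroutine Test$(t,u)$.** Repeat:
> 1. With probability $\rho/(1+\rho)$, return *pass*.
> 2. Draw $c\sim P_D$. With probability $\psi(a_t(u,c))$, return *fail*.
>
> **Phase 1.** Set $\hat t=-s$. Repeat:
> 1. With probability $b^4/(1+b^4)$, go to Phase 2.
> 2. Draw $(t,u)$ uniformly from $\mathcal T\times W$. If Test$(t,u)$ passes, set $\hat t=\max(\hat t,t)$.
>
> **Phase 2.** Set $t=\hat t+s$. Repeat:
> 1. Draw $u$ uniformly from $W$ and, independently, $c\sim P_D$.
> 2. With probability $b^{18}$, output $c$ and halt.
> 3. Run Test$(t,u)$ twice. If both runs pass, then with probability $\chi(a_t(u,c))$, output $c$ and halt.

Summing a geometric series shows that Test$(t,u)$ passes with probability exactly $S_t(u)$. Likewise, an event of probability $p$ per trial never occurs in Phase 1 with probability $b^4/(b^4+p)$.

**Lemma 5.2.** With an $(\epsilon_0,0)$-private oracle, Algorithm 1 is $(9\epsilon_1,0)$-differentially private, where $\epsilon_1=\epsilon_0+2K\Delta/s$.

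*Proof.* Changing one record changes $P_D$ by a factor of at most $e^{\epsilon_0}$ and changes $a_t$ by at most $\Delta$. So the measures $\psi(a_t)P_D$ and $\chi(a_t)P_D$ change by factors of at most $e^{\epsilon_1}$. The same then holds for $Z_t$ and $S_t$.

Let $p_t=\mathbb E_uS_t(u)/|\mathcal T|$, and let $p_{>t}$ and $p_{\ge t}$ be the corresponding sums over $\mathcal T$. As in Liu and Talwar (2019),
$$\Pr[\hat t=t]=\frac{b^4p_t}{(b^4+p_{>t})(b^4+p_{\ge t})},\qquad\Pr[\hat t=-s]=\frac{b^4}{b^4+p_{\ge0}}.$$
Hence Phase 1 is $3\epsilon_1$-private.

Given $t$, the output law is proportional to
$$\big[b^{18}+(1-b^{18})\,\mathbb E_u\,S_t(u)^2\chi(a_t(u,c))\big]\,P_D(dc).$$
This measure and its total mass each change by a factor of at most $e^{3\epsilon_1}$. So Phase 2 is $6\epsilon_1$-private. Composing the two phases proves the lemma. ∎

Call a level $t$ *good* if $Z_t\ge\rho$ on $W$.

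**Lemma 5.3.** Under the hypothesis of Theorem 5.1(3), with probability at least $1-2b$, the level $\hat t+s$ is good and at most $\mathrm{OPT}+s$.

*Proof.* For $u\in W$, let $U(u)=(1-\frac s{2R})u+\frac s{2R}W$. This subset of $W$ has relative volume $5^Kb$. Its points lie within $s/R$ of $u$, so $a_t(\cdot,c)$ stays within $s$ of $a_t(u,c)$ on it.

Suppose $t\ge\mathrm{OPT}$. With probability at least $5^Kb/2\ge b$, a random query lies in $U(u)$ and receives a $\tau$-optimal answer. Lemma 3.1(c) then gives $a_t(u,c)\le s$. Since $\psi(s)=(s/3eR)^{2K}\ge b^2$, we have $Z_t(u)\ge b^3$. So every such level is good, and $S_t\le b^5$. The probability that any such level passes in Phase 1 is at most $b^5/b^4=b$.

Now suppose $t\in\mathcal T$ is not good, and choose $u$ with $Z_t(u)<\rho$. On $U(u)$ we have $Z_t\le e^{2K}\rho$, so $S_t\ge1/(1+e^{2K})\ge b$. Since $|\mathcal T|\le2R/s\le1/b$, a trial selects $t$ and passes with probability at least $b^3$. Thus the largest such level, if there is one, never passes with probability at most $b^4/b^3=b$.

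Outside these two events, $\hat t<\mathrm{OPT}$, and $\hat t+s$ exceeds every level of $\mathcal T$ that is not good. Either $\hat t+s\in\mathcal T$, or $\hat t+s>R\ge\mathrm{OPT}$. In both cases it is good. ∎

*Proof of Theorem 5.1.* A test makes at most $b^{-8}$ calls in expectation. The expected total is at most
$$b^{-12}+b^{-18}(1+2b^{-8})\le b^{-27}=(K/\alpha)^{O(K)}.$$
This proves part 1. Part 2 is Lemma 5.2.

For part 3, condition on a good level $t\le\mathrm{OPT}+s$ in Phase 2. Since $\rho\le Z_t\le1$,
$$S_t^2\,\mathbb E_{P_D}\chi(a_t)\ge\frac{\rho^2Z_t}{(\rho+Z_t)^2}\ge\frac{\rho^2}4.$$
An iteration therefore halts at step 3 with probability at least $b^{17}$. So the output comes from step 2 with probability at most $b$.

Given that the output comes from step 3, the pair $(u,c)$ has the law in Lemma 4.1. Let $x$ be the conditional mean of $\ell(c,D)$. By Lemmas 3.1 and 4.1,
$$F_t(x)=\tau+\max_{v\in W}\mathbb E\,a_t(v,c)\le\tau+\tfrac54s+4s\log(10R/s).$$
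Moreover $F_{\mathrm{OPT}}\le F_t+s$.

The excluded events have total probability at most $3b$, and $F_{\mathrm{OPT}}\le R$ on the cube. Since $3bR\le0.3s$, convexity shows that the overall mean $\bar x$ satisfies
$$F_{\mathrm{OPT}}(\bar x)\le\tau+3s+4s\log(10R/s).$$
This is at most $\tau+\alpha$ when $C$ is large enough. ∎

### 5.2 A Reduction with Few Calls

For comparison, we record what the standard cutting-plane method gives. See Narasimhan et al. (2022) for a non-private version that uses ellipsoids.

**Proposition 5.4.** Suppose $\Delta$ is small enough in terms of $K,\alpha,\epsilon_0$. There is a $(\tau,\tau+\alpha,T)$-reduction with $T=O(K\log^2(K/\alpha))$. With any $(\epsilon_0,\delta_0)$-private oracle, it is a composition of at most $T$ steps, each $(2\epsilon_0,\delta_0)$-private.

*Proof.* Let $\gamma=\alpha/5$. Follow each answer with an $\epsilon_0$-private Laplace estimate $x_i$ of its loss, clipped to the cube. For small $\Delta$, all estimates are within $\gamma$, except with probability $\gamma/R$.

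To examine a level $t$, start with $U=W$ and repeatedly query the centroid $u$ of $U$. If $A_t(u,x_i)>\tau+\gamma$, stop, since Lemma 3.1(c) then gives $t<\mathrm{OPT}$. Otherwise intersect $U$ with the convex set $\{v:A_t(v,x_i)>\tau+\gamma\}$. This set misses the centroid, so at most a $1-1/e$ fraction of the volume remains (Grünbaum, 1960).

After $O(K\log(K/\alpha))$ steps, the relative volume of $U$ is below $(\gamma/2R)^K$. By the Lipschitz bound, no $v$ then has $\min_iA_t(v,x_i)>\tau+2\gamma$. The minimax theorem gives a mixture of the answers whose true mean loss has $F_t\le\tau+3\gamma$.

Bisection on $[0,R]$ finds such a mixture with $t\le\mathrm{OPT}+\gamma$. Output a draw from it. Failure of the estimates adds at most $\gamma$ to the error. ∎

## 6 Lower Bounds for Reductions to Private Linear Optimization

Throughout this section, $0\le\tau\le\alpha\le1/300$ and $0<\epsilon_0\le1$. Datasets lie in $\{0,1\}^n$. We write $|D|$ for the number of ones, and $D^m$ for the dataset of $m$ ones followed by zeros.

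Losses will not depend on the data. An algorithm that knew $\mathcal C$ could therefore be optimal with no privacy loss, so the whole cost is due to using a reduction.

Let $d$ be the largest power of two that is at most $K$, and let $k=d-1\ge K/4$. Let $h_0,\dots,h_k$ be the rows of a $d\times d$ Hadamard matrix, padded with zeros. Put $\bar h=h_0/\sqrt d$, and let $o$ be the center of the cube. There are two kinds of decisions.

- A *decoy* $(j,\sigma,y)$, with $j\in[k]$, $\sigma=\pm1$ and $|y|\le1/4$, has loss $o+\sigma(y\bar h+h_j/4)$.
- A *prize* $\star_\lambda$ has loss $o-4\alpha\bar h$, whatever its label $\lambda\in\mathbb R^k$.

Let $f(x)=\langle\bar h,x-o\rangle$. Let $g(x)$ be the norm of the projection of $x-o$ onto the span of $h_1,\dots,h_k$. For $\mu\in[-\frac18,\frac18]^k$, the class $\mathcal C_{\mu,\tau}$ contains all prizes and the decoys with $|y-\mu_j|\le\tau/4$. By Lemma 6.4 below, a solution with error at most $\alpha$ is a prize with probability at least $1/2$.

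For a query $w$, write $w_0=\langle w,\bar h\rangle$ and $w_j=\langle w,h_j\rangle/4$. Put $\zeta(w)=-(w_1,\dots,w_k)/w_0$, or $\zeta(w)=0$ if $w_0=0$. The *type* of a decision is $\star$ or $(j,\sigma)$. For $z\in\mathbb R^k$, the values of the types are
$$V_z(\star)=-4\alpha w_0,\qquad V_z(j,\sigma)=\sigma(z_jw_0+w_j).$$
These equal $\langle w,\ell-o\rangle$ when $y=z_j$. If $w_0=0$, some decoy type has minimum value. If $w_0\ne0$, the best decoy type has value $-|w_0|\,\|z-\zeta(w)\|_\infty$, and so
$$V_z(\star)\le\min V_z+\gamma|w_0|\quad\Longrightarrow\quad\|\zeta(w)-z\|_\infty\le4\alpha+\gamma.\tag{2}$$

### 6.1 Lower Bound for Exact Optimizers

**Theorem 6.1.** Suppose a $(0,\alpha,Q)$-reduction converts $(\epsilon_0,0)$ to $(\epsilon,0)$, and $n\ge C\log(KQ/\alpha)/\epsilon_0$ for a large absolute constant $C$. Then
$$\epsilon=\Omega\!\left(\epsilon_0\,\frac{K\log(1/\alpha)}{\log(KQ/\alpha)}\right).$$

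*Proof.* Let $\Gamma\subset[-\frac18,\frac18]$ be a grid of $M=\lceil1/(36\alpha)\rceil$ points with spacing $9\alpha$. For $z\in\Gamma^k$, define an exact oracle $E_z$ for $\mathcal C_{z,0}$. It deterministically chooses a type minimizing $V_z$, preferring decoys in ties. It returns either $(j,\sigma,z_j)$ or the prize labeled by the point of $\Gamma^k$ nearest to $\zeta(w)$.

By (2), every prize that $E_z$ returns has label $z$. With this oracle, the reduction therefore outputs $\star_z$ with probability at least $1/2$.

Let $B(w)$ contain the $2kM$ decoys with $y\in\Gamma$ and the prize labeled by the grid point nearest to $\zeta(w)$. This set does not depend on $z$. On the class of all decoys and prizes, let $O^z_D(w)$ return $c\in B(w)$ with probability proportional to
$$\exp\big(\epsilon_0|D|\cdot\mathbf 1[c=E_z(w)]\big).$$
Increasing $|D|$ by one multiplies each weight by a number in $[1,e^{\epsilon_0}]$. So this oracle is $(\epsilon_0,0)$-private.

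Take $m=\lceil\log(8kMQ)/\epsilon_0\rceil$. On $D^m$, an answer differs from that of $E_z$ with probability at most $1/(4Q)$. By Lemma 6.5, the reduction outputs $\star_z$ with probability at least $1/4$. By group privacy, it does so on $D^0$ with probability at least $e^{-m\epsilon}/4$.

The oracle on $D^0$ does not depend on $z$. Summing over $z$ gives $m\epsilon\ge\log(M^k/4)=\Omega(K\log(1/\alpha))$. ∎

### 6.2 Lower Bounds under Promise

The preceding proof uses oracles that are inaccurate on some datasets. With a positive tolerance, this is unnecessary.

**Theorem 6.2.** There are absolute constants $c_0,C>0$ such that the following hold for every $(\tau,\alpha,Q)$-reduction with $\tau>0$. Let $L=\log(KQ/(\epsilon_0\tau))$.

1. If it converts $(\epsilon_0,0)$ to $(\epsilon,\delta)$ under promise, with $\epsilon\le1$ and $\delta\le c_0\epsilon_0\tau/(\alpha L)$, then $\epsilon\ge c_0\epsilon_0\sqrt K\,\tau/(\alpha L)$.
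2. If it converts $(\epsilon_0,0)$ to $(\epsilon,0)$ under promise, and $n\ge CL/\epsilon_0$, then $\epsilon\ge c_0\epsilon_0K\tau^2/(\alpha^2L)$.
3. If it converts $(\epsilon_0,\delta_0)$ to $(\epsilon,\delta)$ under promise, with $\delta_0\in(0,1)$, then part 1 holds with $L=\log(K/\delta_0)$, regardless of $Q$.

*Proof.* **The oracles.** Let $\Lambda\ge1$ be chosen below, and put $\kappa=16\Lambda/\tau$. Define an auxiliary distribution $I_z(w)$ as follows.

- If $w_0\ne0$, draw a type with probability proportional to $\exp(-\kappa V_z/|w_0|)$. If $w_0=0$, take a best decoy type, chosen independently of $z$.
- For a decoy type, draw $y$ with density $\frac\kappa2e^{-\kappa|y-z_j|}$. For a prize, use the label $\operatorname{sign}\zeta(w)\in\{\pm1\}^k$.

The *window of $\nu$* is the event that the type has $V_\nu\le\min V_\nu+\tau|w_0|/4$ and, for a decoy, that $|y-\nu_j|\le\tau/8$. Let $O_{\nu,z}(w)$ be $I_z(w)$ conditioned on this event. Lemma 6.6 lists its properties.

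**Three runs.** Put $\eta=\epsilon_0/(4\kappa)=\epsilon_0\tau/(64\Lambda)$. Let $m\ge1$ be an integer with $\gamma:=m\eta\le\tau/16$, and let $N=\lceil(100\alpha/\gamma)^2\rceil$. Draw $\xi^1,\dots,\xi^N$ independently and uniformly from $\{\pm1\}^k$. Set
$$X=\gamma\sum_i\xi^i,\qquad z=\operatorname{clip}(X),\qquad\mu=\operatorname{clip}(X-\gamma\xi^1),$$
where each coordinate is clipped to $[-\frac18,\frac18]$. Then $\|z-\mu\|_\infty\le\gamma$. Consider these runs of the reduction:

- Run A uses $D^m$ and answers from $O_{z,z}$.
- Run B uses $D^m$ and answers from $O_{\mu,z}$.
- Run C uses $D^0$ and answers from $O_{\mu,\mu}$.

In each run, let $\lambda$ be the label of the output, with $\lambda=0$ for a decoy. Let $Y_A,Y_B,Y_C$ be the respective values of $\langle\lambda,\xi^1\rangle$.

**Accuracy forces correlation.** The oracle $O_{z,z}$ is $\tau$-accurate for $\mathcal C_{z,\tau}$. So, given $X$, Run A outputs a prize with probability at least $1/2$. By (2), the query that produced the prize has $\|\zeta(w)-z\|_\infty\le5\alpha$. Its label therefore has the sign of $X_j$ whenever $|X_j|>5\alpha$.

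A sum of $N$ random signs has mean absolute value at least $\sqrt{N/3}$. Hence
$$\mathbb E\langle\lambda,X\rangle\ge\tfrac12\mathbb E\|X\|_1-10k\alpha\ge k\gamma\sqrt N/6.$$
Run A is symmetric in the $\xi^i$, and $\sqrt N\le101\alpha/\gamma$. Therefore
$$\mathbb EY_A\ge\frac{k}{6\sqrt N}\ge\frac{k\gamma}{700\alpha}.\tag{3}$$

For parts 1 and 2, take $\Lambda$ to be a large constant multiple of $L$. Lemmas 6.5 and 6.6(c) give $|\mathbb EY_A-\mathbb EY_B|\le8kdQe^{-\Lambda}\le k\eta/(1400\alpha)$. Thus
$$\mathbb EY_B\ge\frac{k\gamma}{1400\alpha}.\tag{4}$$

**Privacy limits correlation.** In Run C, $\lambda$ is independent of $\xi^1$. So $\mathbb EY_C=0$, $\mathbb E|Y_C|\le\sqrt k$, and $\mathbb Ee^{\beta Y_C}\le e^{\beta^2k/2}$ for all $\beta$.

For fixed $\xi^1,\dots,\xi^N$, consider the oracle
$$D\mapsto O_{\mu,\ \mu+\min(|D|/m,1)(z-\mu)}.$$
By Lemma 6.6(a,b), it is $(\epsilon_0,0)$-private and $\tau$-accurate for $\mathcal C_{\mu,\tau}$. Runs B and C are executions with this oracle on datasets at distance $m$.

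For part 1, take $m=1$. Applying privacy to the positive and negative parts of $Y$, which lie in $[0,k]$, gives
$$\mathbb EY_B\le e^\epsilon\,\mathbb E(Y_C)_+-e^{-\epsilon}\,\mathbb E(Y_C)_-+2\delta k\le\sqrt k\sinh\epsilon+2\delta k.\tag{5}$$
With (4) and the bounds on $\epsilon$ and $\delta$, this gives $\epsilon=\Omega(\sqrt k\,\eta/\alpha)$, as required.

For part 2, take $m=\lfloor4\Lambda/\epsilon_0\rfloor$, so that $\gamma\ge\tau/32$. Jensen's inequality and group privacy give $\beta\,\mathbb EY_B\le m\epsilon+\beta^2k/2$ for all $\beta>0$. Hence $\mathbb EY_B\le\sqrt{2km\epsilon}$. With (4), this gives $\epsilon=\Omega(k\tau^2/(m\alpha^2))$.

For part 3, take $m=1$ and $\Lambda=\log(12d/\delta_0)$. Use the oracle that equals $O_{\mu,\mu}$ on $D^0$ and $O_{z,z}$ on every other dataset. By Lemma 6.6, it is $\tau$-accurate for $\mathcal C_{\mu,\tau}$ and $(\epsilon_0,\,4de^{\epsilon_0-\Lambda})$-private. The second parameter is at most $\delta_0$. So (5) holds with $Y_A$ in place of $Y_B$, and (3) finishes the proof without using $Q$. ∎

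### 6.3 Lower Bound for Releasing the Mixture

**Proposition 6.3.** Suppose a reduction outputs a distribution over the answers it received. Suppose that, with every exact oracle, it makes at most $Q<\infty$ expected calls and this distribution has error at most $1/2$ with probability at least $1/2$. If it converts $(\epsilon_0,0)$ to $(\epsilon,0)$, even under promise, then $\epsilon\ge K\epsilon_0/8$.

*Proof.* Use decisions $(j,i)$ with index $0\le j\le k$, tag $i\in[2M]$, and loss $o+h_j/2$. Let $f(x)=\|x-o\|$ and $g=0$. A mixture with index weights $q$ has $f=\sqrt d\,\|q\|/2$. Thus $\mathrm{OPT}=1/2$, and error at most $1/2$ requires at least $m=\lceil d/4\rceil$ support points.

Color half of the tags 0 and half 1. The oracle returns an optimal index and a random tag. The tag is uniform within its color, and its color equals the first record with probability $p=e^{\epsilon_0}/(1+e^{\epsilon_0})$. This oracle is exact and $(\epsilon_0,0)$-private. Let $\mathcal E_\sigma$ be the event that the output has at least $m$ support points and the lexicographically first $m$ all have color $\sigma$.

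Average over a uniformly random coloring and let $M\to\infty$. For any fixed number $J$ of calls, up to total variation $o(1)$, the tags are distinct and their colors are i.i.d. and independent of the tags. More than $J$ calls occur with probability at most $Q/J$.

Hence, on $D^\sigma$ with $\sigma\in\{0,1\}$, the events $\mathcal E_\sigma$ and $\mathcal E_{1-\sigma}$ have probabilities $\pi_\sigma p^m+o(1)$ and $\pi_\sigma(1-p)^m+o(1)$, for some $\pi_\sigma\ge1/2$. Multiplying the privacy inequalities for $\mathcal E_0$ and $\mathcal E_1$ gives $(p/(1-p))^{2m}\le e^{2\epsilon}$. So $\epsilon\ge m\epsilon_0\ge K\epsilon_0/8$. ∎

### 6.4 Helper Lemmas

**Lemma 6.4.** A random decision in $\mathcal C_{\mu,\tau}$ with error at most $\alpha$ is a prize with probability at least $1/2$.

*Proof.* Let $\pi$ be the probability of a prize, and let $q_j=\Pr[\text{type }(j,+)]-\Pr[\text{type }(j,-)]$. The constraint gives $\sqrt d\,\|q\|/4\le\alpha$, so $\|q\|_1\le4\alpha$. Hence
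$$f(\bar x)\ge-4\alpha\pi-\|q\|_1/8-\tau/4\ge-4\alpha\pi-3\alpha/4.$$
Prizes are feasible, so $f(\bar x)\le\mathrm{OPT}+\alpha\le-3\alpha$. Thus $\pi\ge9/16$. ∎

**Lemma 6.5.** Suppose two oracles are within total variation $\theta$ on every query, and a reduction makes at most $Q$ expected calls with the first. Then its two output laws are within total variation $\theta Q$.

*Proof.* Couple the runs until their answers differ. The first difference occurs at call $i$ with probability at most $\theta$ times the probability that the first run makes an $i$th call. Sum over $i$. ∎

**Lemma 6.6.** For $\mu,\nu,z,z'\in[-\frac18,\frac18]^k$ and every query $w$:

(a) If $\|\nu-\mu\|_\infty\le\tau/8$, every answer of $O_{\nu,z}(w)$ lies in $\mathcal C_{\mu,\tau}$ and is $\tau$-optimal there.

(b) $O_{\nu,z}(w)\le e^{4\kappa\|z-z'\|_\infty}\,O_{\nu,z'}(w)$ as measures.

(c) If $\|z-\nu\|_\infty\le\tau/16$, then $O_{\nu,z}(w)$ and $O_{z,z}(w)$ are within total variation $4de^{-\Lambda}$.

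*Proof.* We use $|V_z-V_{z'}|\le|w_0|\,\|z-z'\|_\infty$ throughout.

(a) A decoy in the window has $|y-\mu_j|\le\tau/4$. Every type in the window has $V_\mu\le\min V_\mu+\tau|w_0|/2$. For every member of $\mathcal C_{\mu,\tau}$, the quantity $\langle w,\ell-o\rangle$ is within $\tau|w_0|/4$ of the value $V_\mu$ of its type. The total suboptimality is at most $\tau|w_0|\le\tau\|w\|$.

(b) The window does not depend on $z$. The unnormalized density on it and the normalizing constant each change by a factor of at most $e^{2\kappa\|z-z'\|_\infty}$.

(c) To miss the window of $\nu$, a draw from $I_z(w)$ must have $V_z>\min V_z+\tau|w_0|/8$ or $|y-z_j|>\tau/16$. This has probability at most $(2k+1)e^{-2\Lambda}+e^{-\Lambda}\le2de^{-\Lambda}$. The same bound holds for the window of $z$. Apply the triangle inequality. ∎

## 7 Conclusion

A purely private linear optimizer can solve CGOO in expectation at a constant multiple of its own privacy cost, apart from a term that vanishes with more data. Doing so as a black box takes exponentially many calls in the number of group losses. With polynomially many calls and tolerance comparable to the target error, composition over a cutting-plane method is optimal up to logarithms.

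Two questions remain open. The first is whether the ratio $\tilde O(1+K/\log Q)$ can be attained for intermediate $Q$. The second is whether the lower bounds extend to reductions that may run the optimizer on subsamples or synthetic datasets.
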